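\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Network Meta-Analysis under a Continuous Unmeasured Effect Modifier:\\ Sharp Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network meta-analysis is biased when the choice of trial arms depends on an unmeasured effect modifier. We determine how much of this bias can be removed, from aggregate event rates alone, when the modifier is continuous. We assume that the mean risks in each trial design are unknown, treatment-specific functions of a hidden design-level index. The targets are the population-average risks of causal network meta-analysis.

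If the index is scalar and the curves are increasing, we obtain sharp bounds, valid for confounding of any size. Suppose further that the indices are independent, with densities bounded above and below, and that the target curve is bi-Lipschitz. Then, on every connected network, the expected width of the bounds is a truncated first-passage percolation time, up to constant factors. It is of order $(\log N)/N$ on the complete network of $N+1$ treatments with equally frequent designs, where arm-based and contrast-based estimators can both have a bias of constant order.

If instead the curves are smooth with nonzero slopes and the indices vary on a small scale $\delta$, then, on a fixed connected network and for almost every pattern of indices, the minimax error from $K$ trials is of order $K^{-1/2}+\delta^{\lfloor\sigma\rfloor}$. Here $\sigma$ is a tree-packing number of the network that depends on the target treatment. A balancing estimator attains this rate without knowing $\delta$. We also find the exponent for a $d$-dimensional index observed through $d$ endpoints.
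\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
\citet{boughdiri2026} gave network meta-analysis (NMA) an explicit causal target: the risk under each treatment in the average population of the trials. They estimate it by averaging the arms that received the treatment, and observe that the treatment network then plays no role. This requires arms to be missing completely at random (MCAR). Contrast-based NMA uses the network and allows baseline risks to differ, but requires relative effects on a chosen scale to be the same across comparisons. The merits of the two approaches have long been debated \citep{dias2016,white2019}.

One common situation defeats both. Investigators choose comparators in view of the severity of the disease in their patients, severity modifies the effects of the treatments, and the meta-analyst does not observe it. \citet{boughdiri2026} point out that their estimator then loses its causal meaning, and call for sensitivity analyses. It is natural to ask whether the data themselves can correct such a bias, and by how much.

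They can, because the risk in an arm carries information on the severity of its trial. Two sets of trials that share a treatment can be compared through that treatment, and such comparisons can be chained across the network. The amount of bias that remains is therefore a property of the network. We compute it in two nonparametric models.

\paragraph{Contributions and organization of the paper.}
Section~\ref{sec:reminders} recalls the causal framework and introduces a hidden index for each trial design. The mean risk under each treatment is an unknown function of this index.

In Section~\ref{sec:monotone}, the index is scalar and the functions are only assumed to be increasing. We derive the identified set (Proposition~\ref{prp:bounds}). Our first main result, Theorem~\ref{thm:width}, gives its expected width on every connected network, up to constants that do not depend on the network. It assumes independent indices with densities bounded above and below, and a bi-Lipschitz target curve. The width is a first-passage percolation time. It vanishes on dense networks although the confounding does not. We also give finite-sample confidence intervals.

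In Section~\ref{sec:smooth}, the network is fixed, the functions are smooth with nonzero slopes, and the confounding has small size $\delta$. Our second main result, Theorem~\ref{thm:minimax}, gives the minimax error for almost every pattern of indices. For a scalar index it is $K^{-1/2}+\delta^{\lfloor\sigma_a\rfloor}$, where $\sigma_a$ counts edge-disjoint spanning trees in the best subnetwork available for the target treatment $a$. The first tree leaves a bias of order $\delta$. Each further tree removes one order, and no method removes more.

Section~\ref{sec:examples} gives examples. All proofs are in the appendix.

\paragraph{Related works.}
The causal target comes from \citet{berenfeld2025} and \citet{boughdiri2026}. Existing treatments of hidden bias in evidence synthesis need inputs that we do not use. \citet{zhang2017} specify a parametric selection model for missing arms. \citet{su2026} use individual data and two kinds of proxies. \citet{zhou2026} uses aggregate baseline proxies in trials of a single comparison. \citet{zou2026} take a bound on the bias as a sensitivity parameter. In panel data, \citet{bonhomme2019} and \citet{lei2023} obtain point identification from the pattern of overlaps, with finitely many types or a linear factor model. Our models have no such finite-rank structure and are in general not point identified. The object of study is the size of what cannot be identified.

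Several tools are borrowed. Bounds from monotonicity go back to \citet{manski1997}, and the use of an unknown monotone scale to transport outcomes to \citet{athey2006}. \citet{hagedorn2017} chain within-firm rankings of workers across firms, much as we chain rankings of designs. Increasing paths in randomly labelled graphs are studied by \citet{casteigts2021}, and passage times on the complete graph by \citet{janson1999}. Our estimator is a form of kernel balancing \citep{kallus2020}, and the duality between weights and least favourable perturbations follows \citet{donoho1994}. The algebra behind Theorem~\ref{thm:minimax} is that of hypergraph rigidity \citep{whiteley1989}. We use one theorem on Reed--Solomon codes \citep{brakensiek2023,alrabiah2024}, stated in Appendix~\ref{app:flex}.

\section{Reminders on causal network meta-analysis}\label{sec:reminders}

\paragraph{Hierarchical model.}
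Let $\cA=\{0,\dots,N\}$ be the set of treatments. Studies $k=1,\dots,K$ are independent draws from a law $\Pi$. Study $k$ has a covariate distribution $P_k$ and a response function $\mu_k$, hence a risk $\psi_k^b=\E_{P_k}[\mu_k(b,X)]\in[0,1]$ under every treatment $b$. It also has a \emph{design} $S_k$ in a finite set $\cS$, and includes only the arms in $\cA_{S_k}\subset\cA$. Each design has at least two arms. Two designs may have the same arms if an observed label, such as the period, distinguishes them. We write
\[
p_s=\bbP(S_k=s)>0,\qquad m_s^b=\E[\psi_k^b\mid S_k=s].
\]
The \emph{network} is the hypergraph with vertices $\cA$ and edges $(\cA_s)_{s\in\cS}$. We assume that it is connected.

Each included arm reports an event rate $\hat\psi_k^b\in[0,1]$. By randomization, $\E[\hat\psi_k^b\mid S_k=s]=m_s^b$, whatever the arm sizes. Let $K_s$ be the number of studies of design $s$. For $b\in\cA_s$, let $\hat m_s^b$ be the average of their rates under $b$, with $\hat m_s^b=0$ if $K_s=0$. The data thus identify $p_s$, and $m_s^b$ for $b\in\cA_s$.

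\paragraph{The targeted estimand.}
The target is
\[
\psi^{*a}=\E_\Pi[\psi_k^a]=\sum_{s\in\cS}p_s\,m_s^a ,
\]
the risk under $a$ of a patient drawn from a randomly chosen study. If $P_k$ and $\mu_k$ are independent, it equals the estimand $\E_{P^\star}[\mu^\star(a,X)]$ of \citet{boughdiri2026}. We will specify models through the law of $(S_k,\psi_k)$. Every such law comes from a hierarchical model with this independence: take $P_k$ constant and $\mu_k(b,\cdot)=\psi_k^b$.

\paragraph{Informative arm availability.}
Under MCAR, $m_s^b$ does not depend on $s$. We assume instead that
\begin{equation}\label{eq:index}
m_s^b=y^b(\tau_s)\qquad\text{for all } s\in\cS,\ b\in\cA ,
\end{equation}
where the \emph{indices} $\tau_s$ and the \emph{curves} $y^b$ are unknown. One may think of $\tau_s$ as the typical severity in trials of design $s$. Only means are restricted. Heterogeneity between trials of the same design, and dependence between the arms of a trial, are arbitrary. The next two sections give content to \eqref{eq:index} by restricting the shape of the curves.

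\section{Causal NMA with a monotone unmeasured modifier}\label{sec:monotone}

\begin{ass}[Monotone index]\label{ass:mono}
Equation \eqref{eq:index} holds with $\tau_s\in(0,1)$ and continuous, strictly increasing curves $y^b:(0,1)\to(0,1)$.
\end{ass}

MCAR, with mean risks in $(0,1)$, is the case of equal indices. More generally, suppose that $\E[\psi_k^b\mid U_k,S_k]$ is a strictly increasing function of a real variable $U_k$ alone, and that the laws of $U_k$ in the different designs are stochastically ordered. Then all treatments rank the designs in the same way, and Assumption~\ref{ass:mono} holds. This covers the contrast-based model $h(\psi_k^b)=U_k+d^b+\eta_k^b$ for any increasing link $h$, with independent random effects $\eta_k$ and stochastically ordered baselines. It also allows effect modification on every usual scale.

\subsection{Sharp bounds}

Write $s\to s'$ if the two designs share a treatment $b$ with $m_s^b\le m_{s'}^b$. Write $s\preceq s'$ if a chain of such arrows leads from $s$ to $s'$, and note that $s\preceq s$. This relation depends only on identified quantities. Define
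\[
\underline m_s^a=\max\{m_{s'}^a: s'\preceq s,\ a\in\cA_{s'}\},\qquad
\overline m_s^a=\min\{m_{s'}^a: s\preceq s',\ a\in\cA_{s'}\},
\]
with $\max\emptyset=0$ and $\min\emptyset=1$. Set $\underline\psi^a=\sum_sp_s\underline m_s^a$ and $\overline\psi^a=\sum_sp_s\overline m_s^a$.

The \emph{identified set} is the set of values of $\psi^{*a}$ over all laws that satisfy Assumption~\ref{ass:mono} and give the same distribution to the design and the risks of the included arms. It describes what infinitely many trials of infinite size would reveal.

\begin{prp}\label{prp:bounds}
Under Assumption~\ref{ass:mono}, the identified set for $\psi^{*a}$ is an interval with endpoints $\underline\psi^a$ and $\overline\psi^a$.
\end{prp}

The proof is in Appendix~\ref{app:bounds}. The bounds need no link function and no sensitivity parameter. Bounds on two risks give valid bounds on their difference, ratio or odds ratio. The model is also refutable, since it forbids a cycle of arrows in which one inequality is strict. This is a scale-free form of the usual consistency check.

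\subsection{Width of the bounds}

The width depends on how the indices fall on the network. To describe its typical value we let them be random, keeping the curves and the $p_s$ fixed.

\begin{ass}[Overlap]\label{ass:overlap}
The indices $\tau_s$ are independent, with densities on $(0,1)$ between $\lambda>0$ and $\Lambda<\infty$. The difference quotients of $y^a$ lie between $\gamma>0$ and $\Gamma<\infty$.
\end{ass}

The densities may differ between designs. For example, all trials of one drug may tend to enrol sicker patients, so the confounding need not average out.

Give each design $e$ an independent passage time $V_e$, uniform on $(0,1)$. A \emph{path} from $s$ to $a$ is a sequence of designs $e_1,\dots,e_j$ such that $e_1$ shares a treatment with $s$, consecutive designs share a treatment, and $a\in\cA_{e_j}$. For $\rho\ge0$ let
\[
T_s^a(\rho)=\min_{\text{paths}}\sum_{i=1}^j(V_{e_i}+\rho),\qquad
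\cT_a(\rho)=\sum_sp_s\,\E\min\{T_s^a(\rho),1\},
\]
with $T_s^a(\rho)=0$ if $a\in\cA_s$. We omit $\rho$ when it is zero. Thus $T_s^a$ is a first-passage percolation time, and $\cT_a$ depends only on the network and the $p_s$.

\begin{thm}\label{thm:width}
Under Assumptions~\ref{ass:mono} and~\ref{ass:overlap}, on every connected network,
\[
\frac{\gamma}{\Lambda}\,\cT_a\ \le\ \E\big[\overline\psi^a-\underline\psi^a\big]\ \le\ \frac{2(\Gamma+\Lambda)}{\lambda}\,\cT_a .
\]
If the indices are uniform and $y^a(\tau)=\tau$, the expected width is exactly $\sum_sp_s\,\E[1-(1-T_s^a)_+^2]$.
\end{thm}

The proof, in Appendix~\ref{app:width}, reads the index as time. Each design transmits information between its arms at time $\tau_s$. The bound $\overline m_s^a$ is the value of $y^a$ at the first time that information starting from $s$ reaches $a$.

For fixed constants in Assumption~\ref{ass:overlap}, the expected width therefore vanishes along a sequence of networks if and only if $\cT_a\to0$. The following condition is sufficient.

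\begin{cor}\label{cor:expander}
Suppose that, for every $B\subset\cA$, at least $\kappa\min(|B|,N+1-|B|)$ designs meet both $B$ and its complement. Then $\cT_a\le2(1+\log N)/\kappa$ for every $a$.
\end{cor}

\subsection{Confidence intervals}

Treat the $K_s\ge1$ as fixed and the $p_s$ as known. For $\alpha\in(0,1)$ put
\[
\epsilon=\sqrt{\frac{\log(2I/\alpha)}{2K_{\min}}},\qquad I=\sum_s|\cA_s|,\qquad K_{\min}=\min_sK_s .
\]
Draw an arrow from $s$ to $s'$ only if they share a treatment $b$ with $\hat m_{s'}^b-\hat m_s^b>2\epsilon$. Compute the bounds as above from these arrows, with $\hat m_{s'}^a-\epsilon$ in the maxima and $\hat m_{s'}^a+\epsilon$ in the minima, truncated to $[0,1]$. Call the resulting interval $\hat C^a$.

\begin{prp}\label{prp:ci}
Under Assumption~\ref{ass:mono}, $\hat C^a$ contains $\psi^{*a}$ with probability at least $1-\alpha$. If Assumption~\ref{ass:overlap} also holds and all curves have difference quotients at least $\gamma$, then
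\[
\E|\hat C^a|\ \le\ \frac{2(\Gamma+\Lambda)}{\lambda}\,\cT_a(4\epsilon/\gamma)+4\epsilon+\alpha .
\]
\end{prp}

Sampling error thus adds a fixed delay to each step of a path. If the $p_s$ are replaced by $K_s/K$, the interval covers $\sum_s(K_s/K)m_s^a$, which is within $O_P(K^{-1/2})$ of $\psi^{*a}$.

\section{Causal NMA with a smooth unmeasured modifier}\label{sec:smooth}

Monotonicity alone may give wide bounds on a small network. We now fix the network and ask what smoothness adds when the confounding is moderate.

\subsection{Model and strength of the network}

We allow an index of dimension $d$, provided each arm reports $d$ endpoints. In this section $\psi_k^b$, $m_s^b$ and their estimates lie in $[0,1]^d$. The first coordinate is the outcome of interest, so $\psi^{*a}=\sum_sp_sm_{s,1}^a$. For $d=1$ the data are the usual event rates.

Fix an integer $\nu\ge2$, a constant $M\ge8$, a \emph{pattern} $t=(t_s)\in(\R^d)^{\cS}$ and a radius $\varepsilon_0>0$.

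\begin{ass}[Smooth index]\label{ass:smooth}
Equation \eqref{eq:index} holds with $|\tau_s/\delta-t_s|\le\varepsilon_0$ for all $s$. Each $y^b$ is a $C^\nu$ map from the unit ball of $\R^d$ to $[0,1]^d$. Its derivatives of order at most $\nu$ are bounded by $M$, and $\|Dy^b(0)^{-1}\|\le M$.
\end{ass}

Let $\cM(\delta)$ be the set of laws with design probabilities $(p_s)$ that satisfy this assumption. For $d=1$ the last condition says that every treatment's risk responds to the modifier, in either direction.

The number $\delta$ measures the size of the confounding. For example, let designs be chosen from a bounded modifier $U_k$ by a multinomial logit rule, $\bbP(S_k=s\mid U_k,\psi_k)\propto w_s\exp(\delta t_s^\top U_k)$. The laws of $U_k$ in the different designs are then exponential tilts of a common law. Hence \eqref{eq:index} holds with $\tau_s=\delta t_s$ and smooth curves.

When $\tau_s=\delta t_s$ and $d=1$, the arm-level average has asymptotic bias
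\[
\delta\,(y^a)'(0)\big(\E[t_{S_k}\mid a\in\cA_{S_k}]-\E[t_{S_k}]\big)+O(\delta^2).
\]
Theorem~\ref{thm:minimax} shows when this first-order term, and the following ones, can be removed.

\paragraph{Strength.}
For a partition $\cP$ of a set $B\subset\cA$, let $\cP(s)$ be the number of blocks that $\cA_s$ meets. The \emph{strength} of $B$ is
\[
\sigma(B)=\min_{|\cP|\ge2}\ \frac{\sum_s(\cP(s)-1)_+}{|\cP|-1},
\]
with $\sigma(B)=\infty$ for a singleton. If all designs have two arms, $\lfloor\sigma(B)\rfloor$ is the largest number of edge-disjoint spanning trees on $B$ \citep{nashwilliams1961,tutte1961}. Define
\[
\sigma_a=\max\{\sigma(B): a\in B,\ B\text{ meets every design}\},\qquad
\ell_a=\min\Big\{\ell\ge1:\binom{\ell+d}{d}>\sigma_a\Big\}.
\]
Connectivity gives $\sigma_a\ge1$, and $\sigma_a$ is finite unless $a$ appears in every design. For $d=1$ we have $\ell_a=\lfloor\sigma_a\rfloor$. The maximum over $B$ allows poorly connected treatments to be left out.

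\subsection{Estimation and minimax rate}

Let $\cH$ be the Sobolev space $H^\nu(\R^d)$ with $\nu>d/2$. It is a reproducing kernel Hilbert space, and we write $\phi(z)\in\cH$ for the element representing evaluation at $z$. Each design shares its weight $K_s/K$ among its arms, with signs allowed. We ask that the weights given to each treatment other than $a$ nearly cancel against all smooth functions of that treatment's risk. That is, let $\hat x$ minimize
\begin{equation}\label{eq:program}
\hat L(x)=\frac1K\sum_s\sum_{b\in\cA_s}(x_s^b)^2+\sum_{b\ne a}\Big\|\sum_{s:\,b\in\cA_s}x_s^b\,\phi(\hat m_s^b)\Big\|_{\cH}^2
\quad\text{subject to}\quad\sum_{b\in\cA_s}x_s^b=\frac{K_s}{K}\ \text{ for all }s.
\end{equation}
The weights left on treatment $a$ define the estimator
\[
\hat\psi^a=\sum_{s:\,a\in\cA_s}\hat x_s^a\,\hat m_{s,1}^a .
\]
Computing it amounts to solving one linear system. It does not use $\delta$, $t$ or $M$.

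\begin{thm}\label{thm:minimax}
Fix a connected network, probabilities $(p_s)$, a dimension $d$, and a treatment $a$ that is absent from at least one design. Let $\nu>\ell_a+d/2$. For Lebesgue-almost every pattern $t$ there are positive constants $\varepsilon_0,\delta_0,c,C$ such that, for all $K\ge1$ and $0<\delta\le\delta_0$,
\[
c\,\big(K^{-1/2}+\delta^{\ell_a}\big)\ \le\ \inf_{\tilde\psi}\sup_{\cM(\delta)}\E|\tilde\psi-\psi^{*a}|\ \le\ \sup_{\cM(\delta)}\E|\hat\psi^a-\psi^{*a}|\ \le\ C\,\big(K^{-1/2}+\delta^{\ell_a}\big).
\]
The infimum is over all estimators, even those that observe the exact risks of the included arms. The constants may depend on the network and on $p,d,\nu,M,t$, but not on $K$ or $\delta$.
\end{thm}

\begin{cor}\label{cor:rd}
If $a'\ne a$ and $\sigma_{a'}\ge\sigma_a$, the same bounds hold for the risk difference $\psi^{*a}-\psi^{*a'}$ and its estimator $\hat\psi^a-\hat\psi^{a'}$.
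\end{cor}

The proofs are in Appendices~\ref{app:flex} and~\ref{app:minimax}. Their idea is that a change in the index of each design can be hidden by a change in the curves of its arms. To hide a change of order $\delta^\ell$, the curves must be perturbed by polynomials of degree $\ell$ that agree wherever two treatments meet. Each polynomial has $\binom{\ell+d}{d}$ coefficients, and the network leaves them free exactly when this number exceeds $\sigma_a$.

For $d=1$, the parametric rate is therefore attainable exactly when $\delta=O(K^{-1/(2\lfloor\sigma_a\rfloor)})$. The arm-level average in general needs $\delta=O(K^{-1/2})$. Assuming more derivatives does not improve the exponent, since the least favourable curves are polynomials.

\paragraph{Link with randomization.}
Let $\hat x$ and $\hat x'$ be the weights for $a$ and $a'$. The map $z\mapsto z_1$ agrees on $[0,1]^d$ with an element of $\cH$. Up to a multiple of the square roots of the two minima in \eqref{eq:program}, the difference $\hat\psi^a-\hat\psi^{a'}$ therefore equals
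\[
\sum_s\sum_{b\in\cA_s}(\hat x_s^b-\hat x_s'^{\,b})\,\hat m_{s,1}^b .
\]
These coefficients sum to zero within each design, so this is a combination of randomized contrasts. The arm-level data serve to choose the combination.

\begin{rem}[Exceptional patterns]
The restriction to almost every $t$ cannot be dropped. Let $d=1$, let all designs have two arms, and suppose that $t_{\{b,b'\}}=u_b+u_{b'}$. This is the pattern of a logit rule in which each arm has its own response to the modifier. The linear functions $\beta_b(z)=u_b(z-u_b)-u_a(z-u_a)$ satisfy $\beta_a=0$, and $\beta_b$ and $\beta_{b'}$ both equal $(u_b-u_a)(u_{b'}-u_a)$ at $t_{\{b,b'\}}$. Unless these values average to zero, the construction of Appendix~\ref{app:minimax} gives a lower bound of order $\delta$, however dense the network. Inequality \eqref{eq:error} below holds for every pattern, so $\hat L(\hat x)$ can be used to check whether balance has been achieved.
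\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Three networks}

Table~\ref{tab:networks} evaluates both theorems on three networks of two-arm designs. A single loop allows a consistency check, but improves neither order over a star. Four treatments compared in all pairs already reduce the bias from $\delta$ to $\delta^2$, and six reduce it to $\delta^3$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Network on $N+1\ge3$ treatments & Width (Theorem~\ref{thm:width}) & Minimax bias (Theorem~\ref{thm:minimax})\\
\midrule
Star, with $a$ a leaf & $1$ & $\delta$\\
Single loop & $1$ & $\delta$\\
Complete & $(\log N)/N$ & $\delta^{\lfloor(N+1)/2\rfloor}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for equal $p_s$ and $d=1$. The calculations are in Appendix~\ref{app:table}.}
\label{tab:networks}
\end{table}

\subsection{A case where both classical approaches fail}

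Take the complete network with equal $p_s$. Let $y^0(\tau)=\tau$ and $y^b(\tau)=1/4+\tau/2$ for $b\ge1$. Give the index the density $1/2+\tau$ in designs that contain treatment $0$, and the uniform density elsewhere. As $N\to\infty$, every $\psi^{*b}$ tends to $1/2$, so the true risk difference between treatments $0$ and $1$ tends to zero.

Suppose that all observable means are known exactly. The mean index in trials of treatment $0$ tends to $7/12$. The arm-based estimate of the risk difference therefore tends to $1/12$. The contrast-based estimate with equal weights is $\hat d^0-\hat d^1$, where
\[
\hat d^b=\frac1{N+1}\sum_{b'\ne b}\big(m^b_{\{b,b'\}}-m^{b'}_{\{b,b'\}}\big),
\]
and it tends to $1/24$. In contrast, the bounds of Proposition~\ref{prp:bounds} contain the true risks and have expected width of order $(\log N)/N$.

With estimated means, paths of two steps give $\cT_a(\rho)=O(N^{-1/2}+\rho)$. By Proposition~\ref{prp:ci} with $\alpha=1/N$, the confidence intervals shrink to points as soon as $K_{\min}/\log N\to\infty$.

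\section{Conclusion}

When arms are missing completely at random, the causal risks can be estimated without the network. When their availability depends on a continuous unmeasured modifier, the network sets the limit of what can be learned. Under monotonicity and overlap, the limit is a first-passage time. Under smoothness and a generic pattern, it is a power of the confounding size, with an exponent given by the strength. Both quantities are computed from the list of designs and their frequencies, so they can also guide the choice of new comparisons.

The results have limits. The differences between designs must be captured by an index of low dimension to which every treatment responds. Design-level means must be estimable, which excludes networks with a single trial in most designs. The constants in Theorem~\ref{thm:minimax} can be large near exceptional patterns. Finally, we have not determined the rate for smooth curves when the confounding is fixed and the network grows.

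\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prp:bounds}}\label{app:bounds}

For two designs that share a treatment, $s\to s'$ holds if and only if $\tau_s\le\tau_{s'}$. Hence $s\preceq s'$ implies $m_s^a\le m_{s'}^a$, and $\underline m_s^a\le m_s^a\le\overline m_s^a$. The identified set therefore lies in $[\underline\psi^a,\overline\psi^a]$.

Conversely, fix $u\in[0,1)$ and put $\tau'_s=u\,\overline m_s^a+(1-u)m_s^a\in(0,1)$. Let $s$ and $s'$ share a treatment $b$.
\begin{itemize}
\item If $m_s^b<m_{s'}^b$, then $\overline m_s^a\le\overline m_{s'}^a$ and $m_s^a<m_{s'}^a$, so $\tau'_s<\tau'_{s'}$.
\item If $m_s^b=m_{s'}^b$, both comparisons are equalities, so $\tau'_s=\tau'_{s'}$.
\end{itemize}
Linear interpolation between $(0,0)$, the points $(\tau'_s,m_s^b)$ with $b\in\cA_s$, and $(1,1)$ thus gives a strictly increasing curve $\tilde y^b$. If $a\in\cA_s$ then $\overline m_s^a=m_s^a=\tau'_s$, so $\tilde y^a$ is the identity.

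Keep the joint law of the design and the included risks. In design $s$, set the risk of each absent treatment $b$ to the constant $\tilde y^b(\tau'_s)$. The new law satisfies Assumption~\ref{ass:mono}, and its target is $\sum_sp_s\tau'_s=u\overline\psi^a+(1-u)\psi^{*a}$. The same construction with $\underline m_s^a$ gives the values below $\psi^{*a}$. \qed

\subsection{Proofs of Theorem~\ref{thm:width}, Corollary~\ref{cor:expander} and Proposition~\ref{prp:ci}}\label{app:width}

Fix a design $s$ with $a\notin\cA_s$ and a delay $\rho\ge0$. Almost surely the indices are distinct.

\paragraph{A spreading process.}
At time $\tau_s$, the treatments in $\cA_s$ become \emph{informed}. For a design $e\ne s$, let $\theta_e$ be the first time at which one of its treatments is informed. The design \emph{fires} at the first time in $\tau_e+\mathbb Z$ strictly after $\theta_e+\rho$, and all its treatments are then informed. Write this time as $\theta_e+w_e$, so that $w_e\in(\rho,\rho+1]$. Let $\tau_s+D$ be the time at which $a$ is informed. By construction, $D$ is the minimum of $\sum_iw_{e_i}$ over paths from $s$ to $a$ that avoid $s$. A path gains nothing by using $s$, here or in the definition of $T_s^a(\rho)$.

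Suppose that $\tau_s+D<1$. Tracing the information back from $a$ gives a path whose designs fire at times in $(0,1)$, hence at their own indices. Along $s,e_1,\dots,e_j$, successive indices increase by more than $\rho$, and $\tau_{e_j}=\tau_s+D$.

Conversely, let $\rho=0$ and take any path with $\tau_s<\tau_{e_1}<\dots<\tau_{e_j}$. By induction, $e_i$ fires no later than $\tau_{e_i}$, so $\tau_s+D\le\tau_{e_j}<1$. Thus, for $\rho=0$,
\begin{equation}\label{eq:upper}
\overline m_s^a=\begin{cases}y^a(\tau_s+D)&\text{if }\tau_s+D<1,\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Coupling with percolation.}
Condition on $\tau_s$. Reveal the other indices one at a time, in increasing order of $\theta_e$, with ties broken by a fixed rule. A design cannot fire until strictly after $\theta_e$. Hence the next design $e$, and its time $\theta_e$, are determined by the indices already revealed. All designs are eventually revealed because the network is connected.

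Given the past, $\tau_e$ has its original density. The variable $w_e-\rho$ is a rotation of $\tau_e$ modulo one, so it has a conditional density between $\lambda$ and $\Lambda$ on $(0,1]$. Let $G_e$ be its conditional distribution function, and put $V_e=G_e(w_e-\rho)$. Then $V_e$ is uniform given the past, and
\[
V_e/\Lambda\le w_e-\rho\le V_e/\lambda .
\]
Each design is selected before its variable is drawn. The family $(V_e)_{e\ne s}$ is therefore i.i.d.\ uniform and independent of $\tau_s$. Use it to define $T=T_s^a(\rho)$. Since $\lambda\le1\le\Lambda$,
\begin{equation}\label{eq:coupling}
T/\Lambda\le D\le T/\lambda,\qquad T\text{ is independent of }\tau_s .
\end{equation}
It follows that $\bbP(\tau_s+D\ge1)\le\Lambda\,\E\min(T/\lambda,1)$, and hence
\begin{equation}\label{eq:cost}
\E\big[\Gamma\min(D,1)+\ind\{\tau_s+D\ge1\}\big]\le\frac{\Gamma+\Lambda}{\lambda}\,\E\min(T,1).
\end{equation}

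\paragraph{Proof of Theorem~\ref{thm:width}.}
Take $\rho=0$. By \eqref{eq:upper}, $\E[\overline m_s^a-m_s^a]$ is at most the left side of \eqref{eq:cost}. By \eqref{eq:upper} and \eqref{eq:coupling},
\[
\overline m_s^a-m_s^a\ \ge\ \gamma\min(D,1-\tau_s)\ \ge\ \frac\gamma\Lambda\,(1-\tau_s)\min(T,1),
\]
and the right side has mean $(\gamma/\Lambda)\,\E[1-\tau_s]\,\E\min(T,1)$.

Reversing time gives the same two bounds for $m_s^a-\underline m_s^a$, with $\E[\tau_s]$ in place of $\E[1-\tau_s]$. Add the two directions and sum over $s$ with weights $p_s$. Designs that contain $a$ contribute zero throughout.

If the indices are uniform and $y^a$ is the identity, then $D=T$ and $\overline m_s^a-m_s^a=\min(T,1-\tau_s)$. Given $T$, this has mean $\{1-(1-T)_+^2\}/2$. The other direction contributes the same amount. \qed

\paragraph{Proof of Corollary~\ref{cor:expander}.}
Replace each $V_e$ by the larger variable $-\log(1-V_e)$, which is exponential with mean one. Grow the set of treatments reached from $\cA_s$. By lack of memory, when this set has $j$ elements, the time until it next grows is exponential with rate at least $\kappa\min(j,N+1-j)$. Therefore
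\[
\E T_s^a\le\sum_{j=1}^N\frac1{\kappa\min(j,N+1-j)}\le\frac{2(1+\log N)}\kappa .\tag*{\qed}
\]

\paragraph{Proof of Proposition~\ref{prp:ci}.}
By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $|\hat m_s^b-m_s^b|\le\epsilon$ for all $s$ and $b\in\cA_s$. On this event every estimated arrow is a true arrow, which proves coverage.

On the same event, an arrow is drawn between any two designs that share a treatment and whose indices differ by more than $\rho=4\epsilon/\gamma$. Run the spreading process with this delay. If $\tau_s+D<1$, the path found above consists of estimated arrows. The estimated upper bound for design $s$ then exceeds $m_s^a$ by at most $\Gamma D+2\epsilon$. Otherwise it exceeds $m_s^a$ by at most one. For designs that contain $a$, it exceeds $m_s^a$ by at most $2\epsilon$.

Apply \eqref{eq:cost}, argue symmetrically for the lower bound, and sum over $s$. Outside the event the length is at most one, which contributes $\alpha$. \qed

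\subsection{Two lemmas on polynomials over a network}\label{app:flex}

Fix a degree $q\ge0$ and let $r=\binom{q+d}{d}$. A \emph{flex} of degree $q$ on $B\subset\cA$, at the pattern $t$, is a family $(\beta_b)_{b\in B}$ of polynomials on $\R^d$ of degree at most $q$ such that
\[
\beta_b(t_s)=\beta_{b'}(t_s)\qquad\text{whenever }b,b'\in\cA_s\cap B .
\]
We write $v_s$ for this common value. Comparing each arm of a design with one reference arm gives a system of
\[
i(B)=\sum_s(|\cA_s\cap B|-1)_+
\]
linear equations. Call $B$ \emph{rigid} at $t$ if, in every flex, all the polynomials are equal. These definitions and Lemma~\ref{lem:rigid} apply to any finite hypergraph, with repeated edges allowed.

We use the following result. It is Theorem~2.11 in the arXiv version of \citet{alrabiah2024}, where it is credited to \citet{brakensiek2023}.

\begin{quote}
\emph{Let $d=1$, $|B|\ge2$ and $\sigma(B)\ge r$. Set one of the polynomials to zero and regard the $t_s$ as indeterminates. For any finite field $\mathbb F$, the matrix of the flex equations in the remaining $r(|B|-1)$ coefficients has full column rank over $\mathbb F((t_s)_s)$, the field of rational functions in the $t_s$.}
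\end{quote}

The extension to $d>1$ in the next lemma is a real analogue of a result of \citet{brakensiek2024}. We include a short proof.

\begin{lem}\label{lem:rigid}
If $B$ is rigid at some $t$, then $\sigma(B)\ge r$. If $\sigma(B)\ge r$, then $B$ is rigid at almost every $t$.
\end{lem}

\begin{proof}
Singletons are trivial. Families that are constant on the blocks of a partition $\cP$ have $r|\cP|$ coefficients, subject to $\sum_s(\cP(s)-1)_+$ equations. Rigidity leaves a solution space of dimension $r$. This proves the first claim.

For the second claim it suffices to find one pattern at which $B$ is rigid. Indeed, a maximal minor is then a nonzero polynomial in $t$. For $d=1$, the quoted result gives a minor with integer coefficients that is nonzero modulo $2$, hence nonzero. The case $q=0$ does not depend on $d$.

For $d>1$ and $q\ge1$, let $g(t)\in\R^r$ list the monomials of degree at most $q$. On the curve $t(z)=(z,z^{q+1},\dots,z^{(q+1)^{d-1}})$ they become distinct powers $z^{n_1},\dots,z^{n_r}$. The matrix $W=\big(\binom{n_i}{j}\big)_{1\le i\le r,\,0\le j<r}$ is invertible, because the polynomials $n\mapsto\binom nj$, $j<r$, span those of degree less than $r$. By the binomial formula, as $\eta\to0$,
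\[
\operatorname{diag}(1,\eta^{-1},\dots,\eta^{1-r})\,W^{-1}g\big(t(1+\eta z)\big)\ \longrightarrow\ (1,z,\dots,z^{r-1})^\top .
\]
Choose $(z_s)$ at which $B$ is rigid for univariate polynomials of degree less than $r$. Full column rank is an open condition, and is unaffected by a change of polynomial basis. So $B$ is rigid at $t_s=t(1+\eta z_s)$ for small $\eta\ne0$.
\end{proof}

\begin{lem}\label{lem:flex}
Let $q\ge1$ and $\sigma_a<r$. For almost every $t$ there is a flex of degree $q$ on $\cA$ with $\beta_a=0$ and $\sum_sp_sv_s\ne0$.
\end{lem}

\begin{proof}
\emph{Step 1: contraction.} The union of two intersecting rigid sets is rigid. By Lemma~\ref{lem:rigid}, the maximal sets of strength at least $r$ therefore partition $\cA$. Call them \emph{cores}. Since $\sigma_a<r$, some design $s_0$ does not meet the core of $a$.

Contract each core to a single vertex. In the contracted network, no set of two or more vertices has strength at least $r$. Otherwise the union of the corresponding cores would be rigid at almost every $t$, contradicting their maximality. Steps 2 and 3 take place in the contracted network, where $a$ stands for its core.

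\emph{Step 2: counting.} For any partition $\cP$ of $B$,
\[
\sum_s(\cP(s)-1)_+=i(B)-\sum_{P\in\cP}i(P).
\]
We deduce the following fact.
\begin{quote}
$(\ast)$ If $i(B)\ge r(|B|-1)$, and $i(P)\le r(|P|-1)$ for all nonempty $P\subsetneq B$, then $\sigma(B)\ge r$.
\end{quote}
Applied to a minimal counterexample, $(\ast)$ shows that $i(B)<r(|B|-1)$ whenever $|B|\ge2$.

Now add the vertex $a$ to the design $s_0$. This increases each $i(B)$ by at most one, so
\begin{equation}\label{eq:sparse}
i(B)\le r(|B|-1)\qquad\text{for every nonempty }B.
\end{equation}
Call $B$ \emph{tight} if equality holds. Singletons are tight. The function $i$ is supermodular, being a sum of convex functions of $|\cA_s\cap B|$. Hence two intersecting tight sets have a tight union, and the maximal tight sets form a partition.

If there are at least two of them, add a two-arm design joining two different ones. No tight set contains both of its ends, so \eqref{eq:sparse} is preserved. Repeat until the whole vertex set is tight.

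\emph{Step 3: a flex that moves $s_0$.} Let $n$ be the number of vertices. By $(\ast)$ and Lemma~\ref{lem:rigid}, the enlarged network is rigid at almost every pattern. Its $r(n-1)$ equations then have rank $r(n-1)$, so they are linearly independent.

Discard the added designs. For almost every $t$, the original equations and the one new equation in $s_0$ remain independent. We can therefore satisfy the former and violate the latter. Subtract $\beta_a$ from all the polynomials and undo the contraction. This gives a flex on $\cA$ with $\beta_a=0$ and $v_{s_0}\ne0$.

\emph{Step 4: a nonzero average.} Let $R(t)$ be the matrix of the flex equations on $\cA$ with $\beta_a=0$. Let $R^+(t)$ be this matrix with the extra row $\sum_sp_sv_s$. Both have polynomial entries. Choose $t$ such that Step 3 applies, $R(t)$ has its maximal rank, and the $t_s$ are distinct and nonzero.

For $\zeta\in\R^d$ with all $1+\zeta^\top t_s\ne0$, put $t'_s=t_s/(1+\zeta^\top t_s)$. The formula
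\[
\tilde\beta\Big(\frac{z}{1+\zeta^\top z}\Big)=\frac{\beta(z)}{(1+\zeta^\top z)^q}
\]
defines a linear bijection $\beta\mapsto\tilde\beta$ of the polynomials of degree at most $q$. It maps the flexes at $t$ onto the flexes at $t'$, with $v'_s=v_s(1+\zeta^\top t_s)^{-q}$. In particular, $R(t')$ also has maximal rank.

The hyperplanes $\{\zeta:1+\zeta^\top t_s=0\}$ are distinct. Let $\zeta$ approach a point that lies only on the hyperplane of $s_0$. Then $|v'_{s_0}|\to\infty$ while the other $v'_s$ stay bounded, so $\sum_sp_sv'_s\ne0$ for some $\zeta$. At this pattern, the rank of $R^+$ exceeds the maximal rank of $R$. The same then holds at almost every pattern, which proves the lemma.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:rd}}\label{app:minimax}

Write $\ell=\ell_a$ and $\hat p_s=K_s/K$. Constants $C$ may change from line to line, and do not depend on $K$, $\delta$ or the law in $\cM(\delta)$. Take $t$ outside the null sets of Lemma~\ref{lem:rigid} for degree $\ell-1$ and of Lemma~\ref{lem:flex} for degree $\ell$.

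Since $\nu>\ell+d/2$, the Sobolev embedding gives $\|f\|_{C^\ell}\le C\|f\|_{\cH}$. In particular, $\phi$ is Lipschitz. Let $\Xi=\sum_s\sum_{b\in\cA_s}|\hat m_s^b-m_s^b|^2$. As $\E[1/\max(K_s,1)]\le2/(Kp_s)$, we have $\E\Xi\le C/K$.

\paragraph{Upper bound, step 1: an error inequality.}
By the inverse function theorem, $y^b$ has a $C^\nu$ inverse near $y^b(0)$. The size of the neighbourhood and the bounds on the derivatives depend only on $M$, $\nu$ and $d$. For $b\ne a$, multiply $y_1^a\circ(y^b)^{-1}$ by a smooth cutoff. If $\delta_0$ is small enough, this gives $f^b\in\cH$ with
\[
\|f^b\|_{\cH}\le C,\qquad f^b(m_s^b)=m_{s,1}^a\quad\text{for all }s .
\]
Put $f^a(z)=z_1$. The constraint in \eqref{eq:program} gives $\sum_s\hat p_sm_{s,1}^a=\sum_s\sum_{b\in\cA_s}\hat x_s^bf^b(m_s^b)$. Therefore
\[
\hat\psi^a-\sum_s\hat p_sm_{s,1}^a
=\sum_s\sum_{b\in\cA_s}\hat x_s^b\big\{f^b(\hat m_s^b)-f^b(m_s^b)\big\}
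-\sum_{b\ne a}\Big\langle f^b,\sum_{s:\,b\in\cA_s}\hat x_s^b\phi(\hat m_s^b)\Big\rangle_{\cH}.
\]
The $f^b$ are uniformly Lipschitz, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:error}
\Big|\hat\psi^a-\sum_s\hat p_sm_{s,1}^a\Big|\le C\,\hat L(\hat x)^{1/2}(1+K\Xi)^{1/2}.
\end{equation}

\paragraph{Upper bound, step 2: good weights exist.}
By the definition of $\ell$, and since $\sigma_a\ge1$, there is a set $B\ni a$ that meets every design and has $\sigma(B)\ge\binom{\ell-1+d}{d}$. By Lemma~\ref{lem:rigid}, it is rigid at $t$ for degree $\ell-1$. Let $g$ list the monomials of degree less than $\ell$. On weights supported on the arms in $B$, consider the linear map
\[
x\ \longmapsto\ \bigg(\Big(\sum_{b\in\cA_s\cap B}x_s^b\Big)_{s\in\cS},\ \Big(\sum_{s:\,b\in\cA_s}x_s^b\,g(t_s)\Big)_{b\in B\setminus\{a\}}\bigg).
\]
A vector orthogonal to its range has the form $(v,-\beta)$, where $v_s=\beta_b(t_s)$ for all $b\in\cA_s\cap B$, with the convention $\beta_a=0$. Rigidity gives $\beta=0$. Then $v=0$, because $B$ meets every design. So the map is onto.

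If $\varepsilon_0$ is small enough, the map remains onto, with a uniformly bounded right inverse, when $t_s$ is replaced by $\tau_s/\delta$. Hence there are weights $x^\circ$, feasible in \eqref{eq:program}, with $|x^\circ|\le C$ and
\[
\sum_{s:\,b\in\cA_s}x_s^{\circ b}\,Q(\tau_s)=0
\]
for every $b\ne a$ and every polynomial $Q$ of degree less than $\ell$.

For $\|f\|_{\cH}\le1$, the function $f\circ y^b$ has derivatives of order $\ell$ bounded by $C$. Taylor's formula at $0$ gives $|\sum_sx_s^{\circ b}f(m_s^b)|\le C\delta^\ell$. Taking the supremum over $f$, and using that $\phi$ is Lipschitz, we obtain
\[
\hat L(\hat x)\le\hat L(x^\circ)\le C\,(K^{-1}+\delta^{2\ell}+\Xi).
\]
Insert this in \eqref{eq:error} and apply the Cauchy--Schwarz inequality to the expectation. Since also $\E|\sum_s(\hat p_s-p_s)m_{s,1}^a|\le K^{-1/2}$, the upper bound follows.

\paragraph{Lower bound.}
Given curves and indices, let all coordinates of all risks $\psi_k^b$ be independent Bernoulli variables given the design, with the means \eqref{eq:index}. Give all arms a fixed size. The law of the observed data is then determined by the $m_s^b$ with $b\in\cA_s$.

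Since $\binom{\ell+d}{d}>\sigma_a$, Lemma~\ref{lem:flex} gives a flex of degree $\ell$ with $\beta_a=0$ and $\sum_sp_sv_s\ne0$. Let $e_1$ be the first coordinate vector. For $\eta>0$ and $\gamma_b\in\{1/4,1/5\}$, define
\[
\bar y^b(\tau)=\tfrac12(1,\dots,1)^\top+\gamma_b\tau,\qquad
F_b(\tau)=\tau+\eta\,\delta^\ell\beta_b(\tau/\delta)\,e_1 .
\]
Consider two models:
\begin{itemize}
\item model 0 has curves $\bar y^b$ and indices $\delta t_s+\eta\delta^\ell v_se_1$;
\item model 1 has curves $\bar y^b\circ F_b$ and indices $\delta t_s$.
\end{itemize}
The polynomial $\delta^\ell\beta_b(\cdot/\delta)$ has coefficients bounded uniformly in $\delta\le1$. Since $M\ge8$ and $\ell\ge1$, both models lie in $\cM(\delta)$ for a small fixed $\eta$ and all $\delta\le\delta_0$.

For $b\in\cA_s$ we have $F_b(\delta t_s)=\delta t_s+\eta\delta^\ell v_se_1$. The two models therefore have the same observed law. Their values of $\psi^{*b}$ differ by
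\begin{equation}\label{eq:gap}
\gamma_b\,\eta\,\delta^\ell\sum_sp_s\{v_s-\beta_b(t_s)\}.
\end{equation}
For $b=a$ this is a nonzero multiple of $\delta^\ell$. Every estimator has mean absolute error at least half of it in one of the two models.

Next, add $c_1K^{-1/2}$ to the first coordinate of $\bar y^a$ in model 0, with $c_1\le1/8$. The new model lies in $\cM(\delta)$, and its target has moved by $c_1K^{-1/2}$. The $\chi^2$ divergence for one study is at most $16c_1^2/(3K)$. The total variation distance between the two samples is thus at most $1/2$, and Le Cam's two-point inequality gives a lower bound of order $K^{-1/2}$. The larger of the two lower bounds is at least half their sum. \qed

\paragraph{Proof of Corollary~\ref{cor:rd}.}
Since $\sigma_{a'}\ge\sigma_a$, the proof of the upper bound applies to $a'$ with the same $\ell$. For the lower bound, take $\gamma_a=1/4$. The expression \eqref{eq:gap} is nonzero for $b=a$. For at least one of the two choices of $\gamma_{a'}$, it takes a different value for $b=a'$. The risk differences in the two models then differ by a nonzero multiple of $\delta^\ell$. The perturbation of order $K^{-1/2}$ moves $\psi^{*a}$ only, so it applies unchanged. \qed

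\subsection{Calculations for Table~\ref{tab:networks}}\label{app:table}

In all three networks, at least one third of the designs do not contain $a$.

In the star and the loop, every path to $a$ ends with one of at most two designs. Hence $\E\min(T_s^a,1)\ge1/3$ when $a\notin\cA_s$. The partition into singletons shows that $\sigma(B)\le3/2$ whenever $|B|\ge2$, so $\lfloor\sigma_a\rfloor=1$.

In the complete network, Corollary~\ref{cor:expander} applies with $\kappa=(N+1)/2$. For the reverse bound, there are at most $2N^{j-1}$ self-avoiding paths of $j$ steps from $\cA_s$ to $a$. Each has total time at most $x$ with probability at most $x^j/j!$. Thus $\bbP(T_s^a\le x)\le2e^{Nx}/N$ when $a\notin\cA_s$. Taking $x=(\log N)/(2N)$ shows that $\cT_a$ is at least of order $(\log N)/N$.

Finally, a partition of the complete graph on $n$ vertices into $j$ blocks cuts at least $(j-1)(2n-j)/2$ edges, with equality for $j=n$. Its strength is therefore $n/2$, and $\sigma_a=(N+1)/2$.

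\end{document}
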